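# Equilibrium premiums in Bertrand insurance oligopolies with Value at Risk constraints: unequal capital and mixed strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvency II ties the capital of an insurer to the 99.5% Value at Risk of its losses. Varga and Ágoston showed that this rule can create an interval of symmetric pure Bertrand equilibria among insurers with equal capital. We determine the exact set of premiums that occur in any Nash equilibrium, pure or mixed, for any number of insurers and any capital levels. We assume a single-peaked technical result that vanishes at high premiums, a continuous nondecreasing risk margin, a penalty above the monopoly result, and a non-tangency condition. All of these hold in their model. An equilibrium always exists. In every equilibrium the market premium is discrete and obeys a sharp concentration bound. In their iso-elastic market we also classify all symmetric equilibria under equal capital, and we study capital chosen before premiums. With cheap capital and enough potential entrants, every premium above the net premium at which serving the market requires capital is sustainable. Market failure is impossible once the expected number of claims at the net premium is at least seven.

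## 1 Introduction

Under the Solvency II directive, an insurer in the European Union must be able to absorb one year's losses with probability 99.5%. A company that lowers its premium gains customers and earns less on each, so it may no longer meet this standard. The capital requirement therefore limits undercutting. The objective of this paper is to find exactly which premiums survive competition under this limit.

The closest work is Varga and Ágoston (2024a), whose model we use; see also Varga and Ágoston (2024b). Their central result, Proposition 6, assumes iso-elastic demand, equal capital, and that demand meets the increasing part of the minimum premium curve. It shows that the symmetric pure equilibria fill an interval. For unequal capital they treat two companies case by case, and in several cases they find no pure equilibrium. When two companies choose capital first, they find monopoly or no pure equilibrium. They then compute mixed equilibria on a grid, in some of which no company enters with positive probability.

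Intervals of Bertrand equilibria go back to Dastidar (1995), for convex costs. Polborn (1998) and Wambach (1999) obtain positive margins from risk aversion, and Saporiti and Coloma (2010) study pure equilibria with fixed costs. Dutang, Albrecher and Loisel (2013) impose solvency constraints in a different premium game. Kaplan and Wettstein (2000) study mixed Bertrand equilibria under constant returns. Hoernig (2002) shows that, under decreasing returns, firms can mix over finite sets of pure equilibrium prices. Price competition after a capital decision appears in Hardelin and Lemoyne de Forges (2012) and in Cabon-Dhersin and Drouhin (2014). The payoffs in our game jump at a solvency boundary, and a smaller market share can require more capital than a larger one, so the results for convex costs do not apply.

The main contribution is Theorem 3. Under assumptions (A1)–(A4) below, it gives the exact set of equilibrium premiums. Compared with Proposition 6 of Varga and Ágoston, it allows arbitrary capital levels, either part of the minimum premium curve, asymmetric and mixed strategies, and a general class of demand functions and risk margins. It shows that an equilibrium always exists, and it bounds how random the market premium can be.

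The remaining results concern their iso-elastic market. With equal capital, Proposition 8 lists every symmetric equilibrium, and their equilibria are its one-point cases. Proposition 10 identifies the premiums that pure capital choices can sustain when capital is cheap and there are enough potential entrants. Proposition 11 bounds the probability of market failure in every subgame perfect equilibrium.

Section 2 sets up the model. Section 3 treats fixed capital, Section 4 treats the capital decision, and Section 5 concludes.

## 2 Model

There are $I\ge2$ companies with capital levels $C_1\ge\dots\ge C_I>0$. The net premium, that is, the expected claim per policy, is $m>0$. The companies simultaneously quote premiums $P_i\in[m,\infty)$. Those with the lowest quote $P$ *sell*: they must serve the demand $D(P)$, in equal shares. The technical result of the whole market is
$$R(P)=(P-m)D(P).$$

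A company with $n$ policies at premium $P$ needs capital $\psi(n)-n(P-m)$. The risk margin $\psi(n)$ is the Value at Risk of total claims minus their mean. Serving one $k$th of the market therefore requires capital
$$g_k(P)=\psi\!\left(\frac{D(P)}k\right)-\frac{R(P)}k .$$
If company $i$ is one of $k$ sellers at premium $P$, its payoff is
$$\frac{R(P)}k-A\,\mathbf 1\{g_k(P)>C_i\},$$
where $A$ is a penalty. A company that does not sell receives $0$. The interest $rC_i$ on capital is sunk, and we omit it until Section 4.

We assume the following.

- **(A1)** $D$ is continuous, nonnegative and nonincreasing. For some $P_M>m$, the function $R$ is strictly increasing on $[m,P_M]$, and strictly decreasing after $P_M$ as long as it is positive. Also $R(P)\to0$ as $P\to\infty$.
- **(A2)** $\psi$ is continuous and nondecreasing, and $\psi(0)=0$.
- **(A3)** $A>R(P_M)$. Thus selling with a penalty is worse than not selling.

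Let $P_U=\min\{P\ge m:g_1(P)\le C_1\}$ be the lowest premium at which the largest company can serve the market alone. The last assumption excludes a tangency there.

- **(A4)** $g_1\le C_1$ on some interval $(P_U,P_U+\varepsilon)$.

**Remark 1.** We use these facts repeatedly.

1. Each $g_k$ is continuous, and strictly decreasing on $[m,P_M]$. So (A4) is automatic if $P_U<P_M$.
2. $g_1(m)\ge g_2(m)$.
3. For large $P$ we have $g_k(P)\le\psi(D(P))<C_I$ for all $k$. So $P_U$ exists, and every company can secure a nonnegative payoff.
4. If $P_U>m$, then $g_1(P_U)=C_1>0$. Since also $D(m)>0$, we always have $D(P_U)>0$.

The assumptions cover, for example, linear demand with $P_U<P_M$. They also cover the margin $\psi(n)=\sqrt{an+bn^2}$, $a,b\ge0$, which arises from correlated normal claims.

We call the specification of Varga and Ágoston the *benchmark market*. Each policy has an independent claim $K$ with probability $q$, and
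$$m=qK,\qquad D(P)=\frac{\alpha^2}{P^2},\qquad \psi(n)=s\sqrt n,\qquad s=\phi\sqrt{q(1-q)}\,K,$$
where $\phi=\Phi^{-1}(0.995)$. The penalty satisfies (A3). Here (A1) and (A2) hold with $P_M=2m$. Part (i) of the next proposition, which restates their formulas, gives (A4).

**Proposition 2.** *In the benchmark market, let $C>0$ and*
$$p_k(C)=\max\left\{m,\ \frac{2\alpha m}{\alpha-s\sqrt k+\sqrt{(\alpha-s\sqrt k)^2+4mkC}}\right\}.$$
*For $P\ge m$ the following hold.*

*(i) $g_k(P)\le C$ if and only if $P\ge p_k(C)$.*

*(ii) If $g_1(P)>C$ and $g_k(P)\le C$, then $g_l(P)\le C$ for all $l\ge k$.*

*Proof.* See Appendix A. ∎

## 3 Short term equilibrium with arbitrary capital levels

A mixed strategy is a Borel probability measure on $[m,\infty)$. *Equilibrium* means Nash equilibrium in pure or mixed strategies. The *market premium* is the random variable $X=\min_iP_i$.

Define the sets of shared-market and single-seller premiums:
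$$E_S=\{P\in[m,P_U]:\ g_k(P)\le C_k\text{ for some }k\in\{2,\dots,I\}\},$$
$$E_M=\{P>m:\ P_U\le P\le\max(P_U,P_M),\ \ g_1(P)\ge C_2,\ \ g_2(P)>C_2\}.$$
Put $E=E_S\cup E_M$. If $R(p)>0$, let $\lambda(p)$ be the unique positive solution of
$$\frac{e^\lambda-1}{\lambda}=\frac A{R(p)}.$$
If $R(p)=0$, put $\lambda(p)=\infty$. Since $(e^\lambda-1)/\lambda<e^\lambda$, we have $e^{-\lambda(p)}\le R(p)/A$.

**Theorem 3.** *Assume (A1)–(A4).*

*(a) The set $E$ is nonempty. For every $P\in E$ there is an equilibrium in which $X=P$ with probability one, no penalty is paid, and at most one company randomizes.*

*(b) In every equilibrium, $X$ is concentrated on a finite set or on an increasing sequence, and all its atoms lie in $E$.*

*(c) In every equilibrium, each atom $p$ of $X$ satisfies*
$$\Pr(X>p\mid X\ge p)\le e^{-\lambda(p)}.$$

Thus $E$ is exactly the set of equilibrium premiums. The market premium equals its lowest value with probability at least $1-R(P_M)/A$, whatever the number of companies. Corollary 9 shows that the bound in (c) is the best possible one that does not depend on $I$.

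### 3.1 Construction of equilibria

*Proof of Theorem 3(a).* Suppose $P_U>m$. Then $g_1(P_U)=C_1\ge C_2$. So $P_U\in E_S$ if $g_2(P_U)\le C_2$, and $P_U\in E_M$ otherwise. Suppose $P_U=m$. If $g_2(m)\le C_2$, then $m\in E_S$. Otherwise $g_1(m)\ge g_2(m)>C_2$, and premiums slightly above $m$ lie in $E_M$. Hence $E\neq\emptyset$.

Let $P\in E_S$, and let $k\ge2$ be the largest index with $g_k(P)\le C_k$. Companies $1,\dots,k$ quote $P$, and the rest quote $P+1$. Each seller earns $R(P)/k\ge0$. Any quote above $P$ earns $0$. A company that quotes below $P$ sells alone below $P_U$ and is penalized. A company $j>k$ that matches $P$ is also penalized, because $g_{k+1}(P)>C_{k+1}\ge C_j$. So this is an equilibrium.

Let $P\in E_M$. Company 1 quotes $P$, and $g_1(P)\le C_1$ by Remark 1. Companies $3,\dots,I$ quote $P+1$. If $P\ge P_M$, so does company 2. If $P<P_M$, company 2 randomizes on $(P,P_M]$ with
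$$\Pr(P_2\ge p)=\frac{R(P)}{R(p)},\qquad P\le p\le P_M .$$
Randomizing just above the seller's price is the device of Blume (2003).

Every $p<P$ satisfies $g_1(p)>C_2$. This follows from the definition of $P_U$ if $P=P_U$, and from $g_1(p)>g_1(P)\ge C_2$ otherwise. So a rival of company 1 that undercuts is penalized. A rival that matches $P$ is penalized because $g_2(P)>C_2$. Higher quotes earn it $0$.

Company 1 earns $R(P)>0$. A quote below $P_U$ is penalized, and a quote in $[P_U,P)$ earns less than $R(P)$. A quote $p>P$ earns at most $R(p)\Pr(P_2\ge p)\le R(P)$. So this is an equilibrium too. ∎

### 3.2 No other premium can occur

Fix an equilibrium. Put $X_i=\min_{j\ne i}P_j$ and $H_i(p)=\Pr(X_i\ge p)$. The function $H_i$ is nonincreasing and left-continuous. Let $U_i(p)$ be the expected payoff of company $i$ from quoting $p$, and let $V_i\ge0$ be its equilibrium payoff.

Call $p$ *optimal* for $i$ if $U_i(p)=V_i$. The quote $P_i$ is optimal almost surely, so each of its atoms is optimal. We have
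$$U_i(p)\le R(p)H_i(p),\quad\text{with equality if }g_1(p)\le C_i\text{ and }\Pr(X_i=p)=0. \tag{1}$$
Every interval of positive length contains points that are not atoms of $X_i$.

Let $u\in[m,\infty]$ be the essential supremum of $X$. Put $\delta=R(P_M)/A<1$ and
$$J=\{p\in[m,u):\ \Pr(X>p)\le\delta\Pr(X\ge p)\}.$$

**Proposition 4.** *If $p<u$ is optimal for $i$ and $g_1(p)>C_i$, then $p\in J$. The set $J$ has finitely many points below any $w<u$. If $J$ is infinite, then $\Pr(X\ge u)=0$.*

*Proof.* Company $i$ is penalized when it sells alone at $p$. Hence
$$0\le U_i(p)\le R(p)\Pr(X_i\ge p)-A\Pr(X_i>p),$$
so $\Pr(X_i>p)\le\delta\Pr(X_i\ge p)$. Multiplying this by the inequality $\Pr(P_i>p)\le\Pr(P_i\ge p)$ gives $p\in J$.

If $J$ has $n$ points below $w$, the defining inequality applied at each of them gives $\Pr(X\ge w)\le\delta^n$. This probability is positive for $w<u$. Both remaining claims follow. ∎

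**Proposition 5.** *Suppose $u>P_U$. Then:*

*(i) $u\le P_M$, $g_1(u)\ge C_2$ and $g_2(u)>C_2$;*

*(ii) every optimal premium below $u$, of any company, lies in $J$;*

*(iii) every optimal premium of company 1 in $[P_U,u)$ is an atom of $X_1$;*

*(iv) company 1, and no other company, has an atom at $u$.*

*Proof. Step 1: $V_1>0$ and $u<\infty$.* Choose $p<u$ slightly above $P_U$ and not an atom of $X_1$. By (A4) and (1), $V_1\ge R(p)H_1(p)>0$. If $u=\infty$, company 1 has arbitrarily large optimal premiums. Then (1) and $R\to0$ give $V_1=0$, a contradiction.

*Step 2: if $V_i>0$, then $P_i\le u$ almost surely and*
$$0<V_i\le R(u)H_i(u). \tag{2}$$
We have $\Pr(P_i>u)\Pr(X_i>u)=\Pr(X>u)=0$. If the first factor were positive, company $i$ would have an optimal premium above $u$ that never sells, giving $V_i=0$. So $P_i\le u$ almost surely. Since $P_i\ge X$, there are optimal premiums $p_n\le u$ with $p_n\to u$. Now (1) and left-continuity give (2).

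*Step 3: $u\le P_M$.* Suppose $u>P_M$. By (2), $R(u)>0$. There is an interval below $u$ on which $g_1\le C_1$ and $R>R(u)$. It lies just below $P_M$ if $P_U<P_M$, and just above $P_U$ otherwise. A point $p$ in it that is not an atom of $X_1$ gives
$$U_1(p)\ge R(p)H_1(u)>R(u)H_1(u)\ge V_1,$$
which is impossible. So $u\le P_M$, and hence $g_1\le C_1$ on $[P_U,u]$.

*Step 4: no atom $p\in(P_U,u]$ of $X_1$ is optimal for company 1.* Let $p'$ increase to $p$ through points that are not atoms of $X_1$. Then (1) gives $V_1\ge R(p)H_1(p)$. A tie leaves company 1 at most half of the market, so
$$U_1(p)\le R(p)\left(H_1(p)-\tfrac12\Pr(X_1=p)\right)<V_1.$$

*Step 5: $V_j=0$ for $j\ge2$, and $g_1(u)\ge C_2$.* Suppose $V_j>0$. By Step 2, both $P_1$ and $P_j$ are at most $u$, while $H_1(u)>0$ and $H_j(u)>0$. So $u$ is an atom of both $X_1$ and $P_1$. This contradicts Step 4.

If $g_1(u)<C_2$, company 2 could quote slightly below $u$, avoiding the atoms of $X_2$. By (1) it would earn a positive payoff, contradicting $V_2=0$.

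*Step 6: claims (ii) and (iii).* For $p<u$ and $j\ge2$ we have $g_1(p)>g_1(u)\ge C_j$. By Proposition 4, the optimal premiums of these companies below $u$ lie in $J$.

Let $p\in[P_U,u)$ not be an atom of $X_1$. Since $J$ is locally finite below $u$, there is $p'\in(p,u)$ with $\Pr(p\le X_1\le p')=0$. Then
$$U_1(p')=R(p')H_1(p)>R(p)H_1(p)=U_1(p).$$
So $p$ is not optimal for company 1, which proves (iii).

An atom of $X_1$ below $u$ is optimal for some $j\ge2$, so it lies in $J$. Optimal premiums of company 1 below $P_U$ lie in $J$ by Proposition 4. This proves (ii).

*Step 7: claim (iv), and $g_2(u)>C_2$.* By (iii) and Step 4, company 1 has no optimal premium in $(P_U,u)$. The essential supremum of $P_1$ is $u$, so $P_1$ has an atom at $u$. By Step 4, $X_1$ has no atom there. Since $H_1(u)>0$, no company $j\ge2$ has an atom at $u$.

If company 2 quotes $u$, it therefore sells with positive probability, and almost surely it then shares the market with company 1 only. Since $V_2=0$ and $R(u)>0$, it must be penalized. Thus $g_2(u)>C_2$. ∎

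*Proof of Theorem 3(b).* Every optimal premium below $u$ lies in $J$. This follows from Proposition 4 if $u\le P_U$, and from Proposition 5(ii) otherwise. So $X\in J\cup\{u\}$ almost surely. By Proposition 4, $X$ is concentrated on a finite set or on an increasing sequence.

Let $p$ be an atom of $X$. If $p>P_U$, Proposition 5(i) and the monotonicity of $g_1,g_2$ on $[m,P_M]$ give $p\in E_M$. If $p=P_U>m$, we showed in part (a) that $p\in E$.

It remains to treat $p<P_U$ and $p=P_U=m$. Suppose $p\notin E_S$, so that $g_k(p)>C_k$ for all $k\ge2$. Let $j$ be the largest index with $\Pr(P_j=p)>0$. When company $j$ quotes $p$, it sells with positive probability, and the number $k$ of sellers is then at most $j$ almost surely. It is penalized in each of the following cases:

- if $k\ge2$, because $g_k(p)>C_k\ge C_j$;
- if $k=1$ and $p<P_U$, because $g_1(p)>C_1$;
- if $k=1$, $p=m$ and $j\ge2$, because $g_1(m)\ge g_2(m)>C_2$.

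Unless $p=P_U=m$ and $j=1$, this gives $V_j=U_j(p)<0$, a contradiction.

In that last case $V_1=U_1(m)=0$, and $X_1>m$ almost surely. By (1), a suitable quote slightly above $m$ earns company 1 a positive payoff. This is again a contradiction. So $p\in E_S$. ∎

*Proof of Theorem 3(c).* The claim is trivial for $p=u$. Let $p<u$ be an atom of $X$, and condition throughout on the event $X\ge p$. The quotes remain independent, and $h_i=\Pr(P_i=p\mid P_i\ge p)<1$ for every $i$.

Let $T=\{1,\dots,I\}$ if $p<P_U$, and $T=\{2,\dots,I\}$ if $p\ge P_U$. Let $N$ be the number of members of $T$ that quote $p$. Some member of $T$ has $h_i>0$. For $p\ge P_U$ this follows from Proposition 5(iii).

If $N=1$, the member that quotes $p$ is penalized. For $p<P_U$ it sells alone below $P_U$. For $p\ge P_U$ it sells alone or with company 1, and both $g_1(p)$ and $g_2(p)$ exceed $C_2$ by Proposition 5(i).

The members of $T$ that quote $p$ have expected total payoff $\sum_{i\in T}h_iU_i(p)/H_i(p)$. This is nonnegative, because atoms are optimal. Therefore
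$$R(p)\Pr(N\ge1)\ge A\Pr(N=1). \tag{3}$$
Write $\Pr(N=0)=\prod_{i\in T}(1-h_i)=e^{-\mu}$, where $0<\mu<\infty$. Since $h/(1-h)\ge-\ln(1-h)$,
$$\Pr(N=1)=e^{-\mu}\sum_{i\in T}\frac{h_i}{1-h_i}\ge\mu e^{-\mu}.$$
Now (3) gives $R(p)(e^\mu-1)/\mu\ge A$. So $R(p)>0$ and $\mu\ge\lambda(p)$. The event $X>p$ implies $N=0$, so its conditional probability is at most $e^{-\lambda(p)}$. ∎

**Corollary 6.** *Under (A1)–(A4), the premiums of pure equilibria form the set*
$$E_S\cup\big(E_M\cap\{\max(P_U,P_M)\}\big).$$
*In particular, a pure equilibrium exists if and only if this set is nonempty.*

*Proof.* The equilibria of Section 3.1 are pure at these premiums. Any other $P\in E$ satisfies $P\notin E_S$ and $P_U\le P<P_M$. Suppose it is the premium of a pure equilibrium. No seller is penalized, since payoffs are nonnegative.

There is only one seller. For $P>P_U$ this is Proposition 5(iv). For $P=P_U$, having $k\ge2$ sellers would give $g_k(P)\le C_k$, and so $P\in E_S$. By Remark 1, the single seller can raise its premium slightly, remain unpenalized and earn more. This is a contradiction. ∎

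### 3.3 The benchmark market

**Corollary 7.** *In the benchmark market, $P_U=p_1(C_1)$, and $E$ is the interval with endpoints*
$$\underline P=\min_{1\le k\le I}p_k(C_k),\qquad \overline P=\max\Big\{P_U,\ \min\{2m,\ p_1(C_2),\ p_2(C_2)\}\Big\}.$$
*The upper endpoint is excluded exactly when $\overline P=p_2(C_2)>P_U$. The lower endpoint is excluded exactly when $\underline P=m$ and $g_k(m)>C_k$ for all $k\ge2$.*

*Proof.* By Proposition 2(i), $E_S\cup\{P_U\}=[\underline P,P_U]$. The point $P_U$ belongs to $E$ unless $P_U=m\notin E_S$. A premium $P>P_U$ lies in $E$ exactly when $P\le2m$, $P\le p_1(C_2)$ and $P<p_2(C_2)$. ∎

This settles the duopoly cases in which Varga and Ágoston find no pure equilibrium. In their Case I/c, $E=[p_1(C_1),p_1(C_2)]$. In their Case II/b, $E=[p_1(C_1),p_2(C_2))$.

They also show that spreading a fixed total capital equally over fewer companies lowers premiums. A single merger can instead raise the lower endpoint. Five companies with capital $C=g_5(m)$ have $\underline P=m$. After two of them merge, $\underline P>m$, because $g_1(m)=\sqrt5\,C>2C$ and $g_k(m)>C$ for $k=2,3,4$.

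### 3.4 Equal capital levels

Let all companies in the benchmark market have capital $C$, and put $P_L=p_I(C)$. Call a nonempty set $S\subseteq[P_L,P_U]$ *admissible* if

- $S$ is finite or is a strictly increasing infinite sequence, and
- either $S=\{m\}$ or $m\notin S$.

For finite sets, the existence part of the next result is the counterpart of the construction of Hoernig (2002).

**Proposition 8.** *Consider the benchmark market with equal capital levels. For each admissible set $S$ there is exactly one symmetric equilibrium that is concentrated on $S$ and gives each point of $S$ positive probability. There are no other symmetric equilibria. If $S$ is infinite, all expected payoffs are zero.*

*Proof.* Put $v_k(p)=R(p)/k-A\,\mathbf 1\{g_k(p)>C\}$ and
$$Q_p(z)=\sum_{k=1}^I\binom{I-1}{k-1}v_k(p)\,z^{k-1}.$$
Suppose each rival quotes $p$ with probability $a$, and quotes above $p$ with probability $b>0$. Then quoting $p$ earns $b^{I-1}Q_p(a/b)$.

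Let $p<P_U$ and $W\ge0$, and consider the equation $Q_p(z)=W$. The constant term of $Q_p-W$ is negative. If $p=m$, no coefficient is positive. The same holds if $p<P_L$, by Proposition 2(ii). In these cases there is no positive root.

Otherwise, Proposition 2(ii) shows that the coefficients are negative up to some degree and positive afterwards, with a positive leading coefficient. By Descartes' rule of signs there is exactly one positive root.

*Necessity and uniqueness.* In a symmetric equilibrium $\Pr(X>p)=\Pr(P_1>p)^I$. By Theorem 3(b) and Corollary 7, the common strategy is concentrated on its atoms $x_1<x_2<\cdots$, all of which are at most $P_U$. Let $V\ge0$ be the common payoff, and put $W_j=V/\Pr(P_1\ge x_j)^{I-1}$.

If $x_j$ is not the last atom, put $z_j=\Pr(P_1=x_j)/\Pr(P_1>x_j)$. The optimality of $x_j$ and the definition of $W_j$ give
$$Q_{x_j}(z_j)=W_{j+1},\qquad W_j=\frac{W_{j+1}}{(1+z_j)^{I-1}}. \tag{4}$$
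Hence $x_j>m$ and $x_j\ge P_L$.

If there is a last atom $x_n$, then $v_I(x_n)=W_n\ge0$. So $x_n\ge P_L$ and $W_n=R(x_n)/I$. Then (4) determines $z_{n-1},\dots,z_1$ in turn.

If there is no last atom, then $V\le R(P_M)\Pr(P_1\ge x_j)^{I-1}\to0$. So $V=0$, and (4) determines every $z_j$. In both cases the set of atoms is admissible and determines the strategy.

*Existence.* Given an admissible $S$, define the $z_j$ as above, and set
$$\Pr(P_1\ge x_j)=\prod_{l<j}(1+z_l)^{-1}.$$
If $S$ is infinite, then $0=Q_{x_j}(z_j)\le R(P_M)(1+z_j)^{I-1}-A$. So the $z_j$ are bounded away from zero and the product tends to zero. In both cases we obtain a probability distribution on $S$.

By (4), all points of $S$ earn the same nonnegative payoff. A quote $p\notin S$ with $p<P_U$ can only sell alone, with a penalty. A quote $p\notin S$ with $p\ge P_U$ never sells. So no deviation is profitable. ∎

The one-point sets give Proposition 6 of Varga and Ágoston. The infinite sets give equilibria in which the premium always exceeds the net premium, but expected penalties absorb the whole technical result.

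**Corollary 9.** *In the benchmark market, let all companies have capital $C$ with $g_2(m)\le C<g_1(m)$, and let $m<p<P_U$. In the symmetric equilibrium on $\{p,P_U\}$,*
$$\Pr(X>p\mid X\ge p)\to e^{-\lambda(p)}\qquad\text{as }I\to\infty.$$

*Proof.* See Appendix B. ∎

## 4 Endogenous capital

This section concerns the benchmark market. First, $I\ge2$ potential insurers simultaneously choose capital levels $C_i\ge0$ at cost $rC_i$, where $r>0$. Choosing $0$ means staying out. The entrants then observe all capital levels and play the premium game. A sole entrant acts as a monopolist.

Varga and Ágoston study this game for $I=2$, selecting the lowest equilibrium premium in the second period. We consider all subgame perfect equilibria.

Put $\sigma=s/\alpha$. For $P>m$,
$$\frac{g_1(P)}{R(P)}=\frac{\sigma P}{P-m}-1. \tag{5}$$
Let $P_0=m/(1-\sigma)$ if $\sigma<1$, and $P_0=\infty$ otherwise. By (5), serving the whole market requires positive capital exactly when $P<P_0$.

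### 4.1 Sustainable premiums

In the construction below, spare capital makes a price war credible. This use of excess capacity is familiar from Benoît and Krishna (1987) and Davidson and Deneckere (1990).

**Proposition 10.** *In the benchmark market the following hold.*

*(a) Let $m<P<P_0$. Choose $k\ge3$ so large that $C=g_1(m)/\sqrt{k-1}\le g_1(P)$. Suppose $I\ge k$ and $r\le R(P)/(kC)$. Then there is a subgame perfect equilibrium in which exactly $k$ companies enter, each holds capital $C$ and quotes $P$, and each earns $R(P)/k-rC$.*

*(b) There is $r_0>0$, independent of $I$, with the following property. If $r<r_0$, then in every subgame perfect equilibrium with pure capital choices at least two companies enter, and $m<X<P_0$ almost surely.*

*Proof.* (a) Note that $C=g_{k-1}(m)$. On the equilibrium path $g_1(P)\ge C$, so $P\le P_U$. Also $g_k(P)\le\psi(D(m)/(k-1))=C$. By Section 3.1, it is an equilibrium for all $k$ entrants to quote $P$.

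After any unilateral change of capital, including entry or exit, at least $k-1\ge2$ companies hold capital at least $g_{k-1}(m)$. So $m\in E_S$ in that subgame, and we prescribe the equilibrium with premium $m$. The deviator then earns at most $0$, while its payoff on the path is nonnegative.

In all other subgames with at least two entrants, prescribe any equilibrium from Theorem 3(a). A sole entrant with capital $C'$ quotes $\max(P_M,p_1(C'))$.

(b) We have $g_1(m)>g_2(m)>g_1(m)/2$. Fix $p\in(m,P_M)$ such that both $g_1(p)$ and $g_2(p)$ exceed $g_1(m)/2$. Put $r_0=R(p)/g_1(p)$, and let $r<r_0$.

If nobody enters, a company can enter with capital $g_1(p)$ and earn at least $R(p)-rg_1(p)>0$.

Suppose exactly one company enters. Capital above $\max(g_1(P_M),0)$ is costly and useless to a monopolist. Its capital is therefore at most $\psi(D(P_M))=g_1(m)/2$. Let an outsider enter with capital $g_1(p)$. In the resulting subgame $P_U=p$ and $E_S=\emptyset$.

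By Theorem 3(b), both companies then quote at least $p$ almost surely. The incumbent has no atom at $p$, since it would surely sell there and be penalized. So the outsider can earn $R(p)-rg_1(p)>0$ by quoting $p$. Hence at least two companies enter.

Every $P\in E$ with $P>m$ satisfies $g_1(P)\ge C_2>0$, so $X<P_0$ almost surely. If $m$ were an atom of $X$, Theorem 3(c) would give $X=m$ almost surely. Every entrant would then make a loss and prefer to stay out. ∎

Thus a premium is sustainable with pure capital choices, for all large $I$ and all small $r$, if and only if it lies in $(m,P_0)$. For $\sigma>1/2$ this range includes premiums above the monopoly premium $2m$.

As an example, take $q=0.05$, $K=900$, $\alpha=90$ and $r=0.01$. For two companies, Varga and Ágoston report only mixed capital choices at these parameters. With $I\ge3$, part (a) applies with $k=3$ and $P=60$, since $C\approx714.5$ and $g_1(60)\approx724.1$. Each of the three entrants earns about $4.1$.

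### 4.2 Market failure

**Proposition 11.** *In every subgame perfect equilibrium of the benchmark market, with pure or mixed capital choices, the probability that no company enters is at most*
$$\big(r\max\{\sigma-1,0\}\big)^{I/(I-1)}.$$
*In particular, it is zero if $qD(m)\ge\phi^2(1-q)$.*

*Proof.* Let $F$ be this probability, and suppose $F>0$. Each company stays out with positive probability, so each has equilibrium payoff zero. Let $f_i$ be the probability that no rival of $i$ enters. By independence, $\prod_if_i=F^{I-1}$.

Let company $i$ enter with capital $g_1(P)$, where $m<P<P_0$. Its second-period payoff is at least $R(P)$ when it is alone. Otherwise that payoff is nonnegative, by Remark 1. Hence $f_iR(P)\le rg_1(P)$.

Letting $P$ increase to $P_0$ in (5) gives $f_i\le r\max\{\sigma-1,0\}$. Multiplying over $i$ proves the bound. Finally, $\sigma^2=\phi^2(1-q)/(qD(m))$, which gives the last claim. ∎

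The quantity $qD(m)$ is the expected number of claims at the net premium, and $\phi^2<7$. So market failure can occur only when this number is below seven.

For the second numerical example of Varga and Ágoston, the bound is about 1.5%. Those of their grid equilibria that allow market failure give about 1.7–1.8%. There is no conflict, since the proof uses small capital levels that their grid excludes.

## 5 Conclusion

Under (A1)–(A4), the premium game has an equilibrium for every distribution of capital, and its equilibrium premiums form exactly the set $E$. Randomization can restore existence, but the market premium is always discrete, and it is almost certain when the penalty is large. In the benchmark market, choosing capital first need not lead to monopoly or market failure. If capital is cheap, three or more companies can share the market at a profit.

Some questions remain open. We classified the equilibrium strategies themselves only in the symmetric benchmark case. We applied no refinement, and some single-seller equilibria rely on quotes that a rival could not serve without a penalty. For a general interest rate, we have neither proved that the capital game has an equilibrium nor described all of its equilibria.

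## Appendix A

*Proof of Proposition 2.* Put $x=\alpha/P$. Then
$$k\,g_k(P)=mx^2+(s\sqrt k-\alpha)x.$$
The equation $mx^2+(s\sqrt k-\alpha)x=kC$ has one negative and one positive root. So $g_k(P)\le C$ exactly when $x$ is at most the positive root. Solving for $P$ gives (i).

For (ii), write $g_k(P)=f(1/\sqrt k)$, where $f(\theta)=s\sqrt{D(P)}\,\theta-R(P)\theta^2$ is concave. If $f(1)>C$ and $f(1/\sqrt l)>C$, then $f>C$ on $[1/\sqrt l,1]$. For $l\ge k$ this contradicts $g_k(P)\le C$. ∎

## Appendix B

*Proof of Corollary 9.* For $k\ge2$ and every $P\ge m$ we have $g_k(P)\le g_2(m)\le C$. So $\{p,P_U\}$ is admissible for every $I$, and
$$Q_p(z)=R(p)\,\frac{(1+z)^I-1}{Iz}-A.$$
Write $1+z_1=e^{\mu_I/I}$. Then $X\ge p$ surely, and $\Pr(X>p)=e^{-\mu_I}$. Equation (4) becomes
$$\frac1I\sum_{j=0}^{I-1}e^{j\mu_I/I}=\frac{A+R(P_U)/I}{R(p)}.$$
The functions $\mu\mapsto I^{-1}\sum_{j<I}e^{j\mu/I}$ are increasing. They converge pointwise to the strictly increasing function $(e^\mu-1)/\mu$. The right side tends to $A/R(p)$. Hence $\mu_I\to\lambda(p)$. ∎
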